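# Explicitly quasiconvex functions at extreme points and quasi-reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Bagdasar and Popovici proved that, within the intrinsic core of the domain, local maximum points of explicitly quasiconvex functions are global minimum points. We ask how far from the intrinsic core this property can persist for continuous functions. In every Banach space that is not quasi-reflexive, we construct a bounded closed convex symmetric set for which it holds at a nonzero extreme point. In a quasi-reflexive Banach space, by contrast, every extreme point of a closed convex set with more than one point maximizes some nonconstant continuous convex function. Together these results characterize quasi-reflexivity. For separable spaces we obtain a second characterization, in terms of equivalent norms.

**Keywords** Local maximum point · Explicitly quasiconvex function · Extreme point · Quasi-relative interior · Quasi-reflexive space

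## 1 Introduction

Let $D$ be a convex subset of a real topological linear space. Bagdasar and Popovici [1, Theorem 3.1] showed that if an explicitly quasiconvex function $f:D\to\mathbb R$ has a local maximum at a point of the intrinsic core $\operatorname{icr}D$, then it has a global minimum there. They used this to characterize strictly convex normed spaces, and later studied vector-valued versions [2].

For arbitrary functions the intrinsic core cannot be enlarged. Any other point of $D$ lies in a proper face, and the function equal to $1$ on that face and to $0$ elsewhere is convex. For continuous functions the question is more delicate. Call $x^0\in D$ a *max–min point* of $D$ if every continuous explicitly quasiconvex function $f:D\to\mathbb R$ with a local maximum at $x^0$ has a global minimum at $x^0$.

Natural candidates for the set of max–min points are the face relative interior $\operatorname{fri}D$ of Díaz Millán and Roshchina [7] and the quasi-relative interior $\operatorname{qri}D$ of Borwein and Lewis [3]. We shall see that neither is correct in general. One might at least expect that an extreme point of a nontrivial closed convex set is never a max–min point. Our main result is that, in a Banach space $X$, this is true if and only if $X$ is quasi-reflexive, that is, $\dim X^{**}/X<\infty$ (see [4]). Thus in $c_0$, $\ell_1$ or $C[0,1]$, for instance, the conclusion of [1] can hold for all continuous explicitly quasiconvex functions at a point that lies in no open segment of $D$.

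The closest earlier result known to us is Godun's theorem [8]: a Banach space is reflexive if and only if, for every equivalent norm, all extreme points of the unit ball remain extreme in the bidual ball. Our extreme point also ceases to be extreme in the bidual. That alone cannot produce the phenomenon, since it already happens in nonreflexive quasi-reflexive spaces.

The construction draws on two earlier ideas. The first is the basic sequence of Davis and Johnson [6], a standard tool in the study of weak\* sequential closures [10]. The second is the failure of Prokhorov's tightness theorem on certain $\sigma$-compact spaces, found by Davies [5] and Preiss [11].

Section 2 fixes the notation and proves three lemmas. Section 3 contains the example. In Section 4 we derive the two characterizations of quasi-reflexive spaces.

## 2 Preliminaries

From now on $X$ is a real Banach space. Unless stated otherwise, continuity and semicontinuity of a function on $D\subseteq X$ refer to the relative norm topology of $D$.

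Let $D$ be convex. A function $f:D\to\mathbb R$ is *quasiconvex* if
$$f((1-t)x'+tx'')\le\max\{f(x'),f(x'')\}$$
for all $x',x''\in D$ and $t\in\,]0,1[$. It is *explicitly quasiconvex* if, in addition, the inequality is strict whenever $f(x')\ne f(x'')$. Convex functions are explicitly quasiconvex. By treating the cases $f(x'')<c$ and $f(x'')=c$ separately, we see that every explicitly quasiconvex function satisfies
$$f(x')<c,\quad f(x'')\le c,\quad t\in\,]0,1[\quad\Longrightarrow\quad f((1-t)x'+tx'')<c. \tag{2.1}$$

A convex set $F\subseteq D$ is a *face* of $D$ if $x',x''\in F$ whenever $x',x''\in D$ and $(1-t)x'+tx''\in F$ for some $t\in\,]0,1[$. A point $x^0\in D$ is *extreme* if $\{x^0\}$ is a face. It belongs to

- $\operatorname{icr}D$, if the smallest face containing it is $D$;
- $\operatorname{fri}D$, if that face is dense in $D$;
- $\operatorname{qri}D$, if every $x^*\in X^*$ that attains its maximum over $D$ at $x^0$ is constant on $D$.

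One has $\operatorname{icr}D\subseteq\operatorname{fri}D\subseteq\operatorname{qri}D$ (see [3,7]). Every point of $\operatorname{icr}D$ is a max–min point by [1], and clearly every max–min point lies in $\operatorname{qri}D$.

Let $\mathbb N=\{1,2,\dots\}$, and give $\mathcal N=\mathbb N^{\mathbb N}$ the product topology. Let $\mathcal T$ be the set of nonempty finite sequences in $\mathbb N$. We write $|\tau|$ for the length of $\tau\in\mathcal T$, $s|j$ for the initial segment of length $j$ of $s\in\mathcal N$, and ${}^\frown$ for concatenation.

We use the following theorem of Davis and Johnson [6, p. 362] (see also [10, Theorem 2.11]). *If $X$ is not quasi-reflexive, then it contains a basic sequence $(z_n)_{n\ge0}$ such that*
$$\inf_n\|z_n\|>0,\qquad \sup_{0\le j\le k}\Big\|\sum_{i=j}^k z_{i(i+1)/2+j}\Big\|<\infty. \tag{2.2}$$

**Lemma 2.1** *Suppose that $X$ is not quasi-reflexive. Then there are a continuous map $\chi$ from $\mathcal N$ into the closed unit ball of $X$ and functionals $\gamma_\tau\in X^*$, $\tau\in\mathcal T$, with the following properties, where $Z$ is the closed linear span of $\chi(\mathcal N)$:*

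1° *$\gamma_\tau(\chi(s))$ equals $1$ if $s$ extends $\tau$, and $0$ otherwise.*

2° *$\gamma_\tau(x)=\sum_{n=1}^\infty\gamma_{\tau^\frown n}(x)$ for all $x\in Z$ and $\tau\in\mathcal T$.*

3° *If $x\in Z$ and $\gamma_\tau(x)=0$ for all $\tau\in\mathcal T$, then $x=0_X$.*

*Proof* The sequence in (2.2) splits into countably many disjoint subsequences, each with bounded partial sums. Index these subsequences by $\mathcal T$, and multiply each by a suitable positive constant. We obtain vectors $z_{\tau,n}$ such that
$$\inf_n\|z_{\tau,n}\|>0,\qquad \sup_m\Big\|\sum_{n=1}^m z_{\tau,n}\Big\|\le2^{-|\tau|}\qquad(\tau\in\mathcal T).$$
Extend their coordinate functionals to $z^*_{\tau,n}\in X^*$. These separate the points of the closed span $Z_0$ of the basic sequence. Moreover, $\lim_n z^*_{\tau,n}(x)=0$ for each $\tau$ and each $x\in Z_0$. Define
$$\chi(s)=\sum_{j=1}^\infty\ \sum_{n=1}^{s(j+1)}z_{s|j,\,n},\qquad \gamma_\tau=z^*_{\tau,1}.$$
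The $j$-th term of the series is locally constant in $s$ and has norm at most $2^{-j}$. Hence $\chi$ is continuous, $\|\chi(s)\|\le1$, and $Z\subseteq Z_0$.

The number $z^*_{\tau,n}(\chi(s))$ equals $1$ if $s$ extends $\tau$ and $s(|\tau|+1)\ge n$, and $0$ otherwise. This proves 1°. It also shows that $z^*_{\tau,n}-z^*_{\tau,n+1}=\gamma_{\tau^\frown n}$ on $\chi(\mathcal N)$, and hence on $Z$. Telescoping gives
$$z^*_{\tau,m}(x)=\sum_{n\ge m}\gamma_{\tau^\frown n}(x)\qquad(x\in Z,\ m\in\mathbb N),$$
which implies both 2° and 3°. $\square$

The next lemma adapts to sequences the diagonal argument behind the construction of $\sigma$-compact non-Prokhorov spaces (cf. [5]).

**Lemma 2.2** *There are Borel maps $\sigma_i:[0,1]\to\mathcal N$, $i\in\mathbb N$, each taking finitely many values, with the following properties:*

1° *For every sequence $(\omega_i)$ in $[0,1]$, the sequence $(\sigma_i(\omega_i))$ has a subsequence converging in $\mathcal N$.*

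2° *For every $q\in\mathcal N$ and $\eta>0$ there are $J,i_0\in\mathbb N$ such that, for all $i\ge i_0$, the set*
$$\{\omega\in[0,1]\mid \sigma_i(\omega)(j)\le q(j)\text{ for all }j\le J\} \tag{2.3}$$
*has Lebesgue measure at most $\eta$.*

*Proof* Let $y^1,y^2,\dots$ enumerate, without repetition, all nonempty finite nondecreasing sequences $(y_1,\dots,y_l)$ with $y_r\in[0,1]\cap2^{-r}\mathbb Z$ for every $r$. There are finitely many of each length, so the length $l_i$ of $y^i$ tends to infinity. Each of these sequences has infinitely many extensions in the list, because its last entry can be repeated. Put
$$\sigma_i(\omega)(j)=\min\big(\{r\mid j\le r\le l_i,\ |y^i_r-\omega|<1/j\}\cup\{l_i\}\big).$$
This defines a Borel map. Its range is finite, since all coordinates are at most $l_i$ and those with $j>l_i$ equal $l_i$.

To prove 1°, let $I_0=\mathbb N$ and define recursively
$$m_r=\liminf_{i\to\infty,\ i\in I_{r-1}}\omega_i,\qquad y_r=2^{-r}\lfloor2^rm_r\rfloor,\qquad I_r=\{i\mid y^i\text{ begins with }(y_1,\dots,y_r)\}.$$
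The sets $I_r$ decrease, so the numbers $m_r$, and with them the numbers $y_r$, are nondecreasing. Thus at each step $(y_1,\dots,y_r)$ belongs to the list and $I_r$ is infinite, so the recursion is well defined.

Let $m=\lim m_r=\lim y_r$. Choose $i_1<i_2<\cdots$ with $i_r\in I_{r-1}$ and $|\omega_{i_r}-m_r|<1/r$. Then $\omega_{i_r}\to m$. Given $j$, fix $\rho\ge j$ with $|y_\rho-m|<1/j$. For all large $r$ we have $y^{i_r}_\rho=y_\rho$ and $|y_\rho-\omega_{i_r}|<1/j$, whence $\sigma_{i_r}(\omega_{i_r})(j)\le\rho$. So each coordinate of $(\sigma_{i_r}(\omega_{i_r}))_r$ is bounded, and a diagonal subsequence converges in $\mathcal N$.

To prove 2°, choose an integer $p\ge3/\eta$. Put
$$j_1=p,\qquad j_{n+1}=1+\max\{j_n,q(j_n)\},\qquad J=j_{p+1}.$$
Take $i_0$ such that $l_i\ge J$ for all $i\ge i_0$, and fix such an $i$. Since $y^i$ is nondecreasing with values in $[0,1]$, there is $n\le p$ with $y^i_{j_{n+1}}-y^i_{j_n}\le1/p$.

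Let $\omega$ belong to the set (2.3), and put $r=\sigma_i(\omega)(j_n)$. Then $r<j_{n+1}\le l_i$, so the definition of $\sigma_i$ gives $r\ge j_n$ and $|y^i_r-\omega|<1/j_n\le1/p$. Hence $\omega$ lies in $[y^i_{j_n}-1/p,\ y^i_{j_{n+1}}+1/p]$, an interval of length at most $3/p\le\eta$. $\square$

For compact sets, statements like the following are classical in Choquet theory (see, e.g., [9]). We include a proof that also covers unbounded sets.

**Lemma 2.3** *Let $K$ be a weak\*-closed convex subset of a dual Banach space, let $G$ be a nonempty weak\*-closed face of $K$, and let $x^1\in K\setminus G$. Then there is a norm continuous concave function $\varphi:K\to[0,1]$ with $\varphi=0$ on $G$ and $\varphi(x^1)=1$.*

*Proof* Let $B_n$ be the closed ball of radius $R+n$ about the origin, where $R$ is so large that $B_0$ contains $x^1$ and meets $G$. Let $A\subseteq K\setminus G$ be nonempty, convex and weak\*-compact, and let $n\ge1$. We claim that some weak\*-continuous affine function $h$ satisfies
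$$h\ge0\text{ on }K,\qquad h\ge1\text{ on }A,\qquad h<2^{-n}\text{ on }G\cap B_n. \tag{2.4}$$

Put $\varepsilon=2^{-n}$. The convex set $\varepsilon A+(1-\varepsilon)K$ is weak\*-closed, and it misses $G$ because $G$ is a face. Hence some weak\*-continuous affine function $\ell$ is positive on this set and negative on the weak\*-compact convex set $G\cap B_n$. The number $m=-\inf_K\ell$ is positive, and $(1-\varepsilon)m\le\varepsilon\ell(a)$ for all $a\in A$. In particular $m$ is finite, and $h=\varepsilon(1+\ell/m)$ satisfies (2.4).

Start with $\varphi_0=1$ and $A_0=\{x^1\}$. For $n\ge1$, choose $h_n$ satisfying (2.4) with $A=A_{n-1}$, and put
$$\varphi_n=\min\{\varphi_{n-1},h_n\},\qquad A_n=\{x\in K\cap B_n\mid\varphi_n(x)\ge2^{-n}\}.$$
Inductively, $\varphi_n(x^1)=1$, and $A_n$ is a weak\*-compact convex set that contains $x^1$ and misses $G$. Since $\varphi_{n+1}=\varphi_n$ on $A_n$, we have $0\le\varphi_n-\varphi_{n+1}\le2^{-n}$ on $K\cap B_n$. Thus the continuous concave functions $\varphi_n$ converge uniformly on bounded subsets of $K$, and their limit has the required properties. $\square$

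## 3 An extreme point with the max–min property

Throughout this section, $X$ is not quasi-reflexive, and $\chi$, $\gamma_\tau$, $Z$, $\sigma_i$ are given by Lemmas 2.1 and 2.2. For $k,i\in\mathbb N$ and $s\in\mathcal N$, define
$$e=\chi(1,1,\dots),\qquad u_k(s)=\frac1k\,\chi\big((2k)^\frown s\big),\qquad v_k(s)=\frac1k\,\chi\big((2k+1)^\frown s\big),$$
$$b_k(s)=e+\frac{2e+v_k(s)}k,\qquad a_{k,i}=-\frac i{i+1}\int_0^1(u_k+v_k)(\sigma_i(\omega))\,d\omega .$$
The integral is a finite convex combination. Let $\Gamma$ consist of $e$ and of all the points $u_k(s)$, $b_k(s)$, $a_{k,i}$, and put
$$D=\overline{\operatorname{conv}}\,\big(\Gamma\cup(-\Gamma)\big). \tag{3.1}$$
This is a bounded closed convex symmetric subset of $Z$. We have $e\ne0_X$, since $\gamma_{(1)}(e)=1$. Also,
$$\|u_k(s)\|\le1/k,\qquad\|a_{k,i}\|\le2/k. \tag{3.2}$$

**Lemma 3.1** *The point $e$ is an extreme point of $D$.*

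*Proof* Suppose that $e\pm x\in D$. Then $x\in Z$, and for all $g\in X^*$ and $\beta\ge0$,
$$g(e)=1\ \text{ and }\ |g|\le1+\beta\text{ on }\Gamma\quad\Longrightarrow\quad|g(x)|\le\beta. \tag{3.3}$$
For $N\in\mathbb N$, consider
$$h_N=\gamma_{(1)}+\sum_{k=1}^Nk\,\big(\gamma_{(2k)}-2\gamma_{(2k+1)}\big).$$
By Lemma 2.1 (1°) we have $h_N(e)=1$, and $h_N(v_k(s))=-2$ for $k\le N$. The remaining values of $h_N$ on $\Gamma$ are
$$\big(h_N(u_k(s)),\,h_N(b_k(s)),\,h_N(a_{k,i})\big)=\begin{cases}\big(1,\ 1,\ \frac i{i+1}\big)&\text{if }k\le N,\\[2pt] \big(0,\ 1+\frac2k,\ 0\big)&\text{if }k>N.\end{cases} \tag{3.4}$$
Hence (3.3) gives
$$|h_N(x)|\le2/N. \tag{3.5}$$

Fix $k\in\mathbb N$ and $\tau=(n,\tau_1,\dots,\tau_d)$, where $n\in\{2k,2k+1\}$ and $d\ge0$. We show that $\gamma_\tau(x)=0$.

Let $\eta>0$. We construct $q\in\mathcal N$, beginning with $q(j)=\tau_j$ for $j\le d$. Suppose that $q(1),\dots,q(J)$ are defined, where $J\ge d$. Let $T_J$ be the finite set of sequences $(n,s_1,\dots,s_J)$ that extend $\tau$ and satisfy $s_j\le q(j)$ for all $j\le J$, and put $\psi_J=\sum_{\rho\in T_J}\gamma_\rho$. By Lemma 2.1 (2°), we can choose $q(J+1)$ so large that $|\psi_{J+1}(x)-\psi_J(x)|\le2^{-J-1}\eta$. Since $\psi_d=\gamma_\tau$, we obtain
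$$|\psi_J(x)-\gamma_\tau(x)|\le\eta\qquad\text{for all }J\ge d. \tag{3.6}$$

Take $J$ and $i_0$ from Lemma 2.2 (2°) for this $q$ and $\eta$. Increasing $J$ only shrinks the set (2.3), so we may assume $J\ge d$. Write $\psi=\psi_J$.

The value $\psi(\chi(n^\frown s))$ is $0$ or $1$, and it is $1$ only if $s(j)\le q(j)$ for all $j\le J$. Also, $\psi(\chi(m^\frown s))=0$ for $m\ne n$. Consequently $\psi$ vanishes at $e$ and at the points $u_{k'}(s)$, $b_{k'}(s)$, $a_{k',i}$ with $k'\ne k$, while
$$\psi(u_k(s)),\ \psi(b_k(s)),\ -\psi(a_{k,i})\in[0,1]\ \text{ for all }s,i,\qquad -\psi(a_{k,i})\le\eta\ \text{ for }i\ge i_0 .$$

For $N\ge k$, put $g=h_N-\psi/i_0$. By (3.4), $g$ takes values in $[0,1]$ at $u_k(s)$ and $b_k(s)$, and
$$0\le g(a_{k,i})\le\begin{cases}1-\frac1{i+1}+\frac1{i_0}\le1&\text{if }i<i_0,\\[2pt] 1+\frac\eta{i_0}&\text{if }i\ge i_0.\end{cases}$$
On the rest of $\Gamma$, $g$ agrees with $h_N$. Thus (3.3) gives $|g(x)|\le\eta/i_0+2/N$, and (3.5) then yields
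$$|\psi(x)|\le\eta+4i_0/N.$$
Neither $\psi$ nor $i_0$ depends on $N$, so $|\psi(x)|\le\eta$. By (3.6), $|\gamma_\tau(x)|\le2\eta$. As $\eta$ was arbitrary, $\gamma_\tau(x)=0$.

We have shown that $\gamma_\tau(x)=0$ whenever the first entry of $\tau$ is not $1$. Hence $h_N(x)=\gamma_{(1)}(x)$ for all $N$, and (3.5) gives $\gamma_{(1)}(x)=0$. Finally, let $\tau$ begin with $1$. On $\Gamma$, and therefore on its closed linear span, $\gamma_\tau$ equals $\gamma_{(1)}$ if all entries of $\tau$ are $1$, and vanishes otherwise. So $\gamma_\tau(x)=0$ in this case too, and $x=0_X$ by Lemma 2.1 (3°). $\square$

**Lemma 3.2** *Let $f:D\to\mathbb R$ be quasiconvex, upper semicontinuous on $D$ and lower semicontinuous at $e$. If $f(0_X)<f(e)$, then there are $u,b\in D$ and $t\in\,]0,1[$ such that the point $p=(1-t)u+tb$ satisfies*
$$p\ne e\qquad\text{and}\qquad f(u)<f(e)\le f(p).$$

*Proof* Fix $c'$ with $f(0_X)<c'<f(e)$. By (3.2) and upper semicontinuity at $0_X$, there is $k$ such that
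$$f(u_k(s))<c'\quad\text{and}\quad f(a_{k,i})<c'\qquad\text{for all }s\in\mathcal N,\ i\in\mathbb N.$$
Consider the continuous map $P:\mathcal N\to D$ given by
$$P(s)=\frac{u_k(s)+k\,b_k(s)}{k+1}=\frac{(k+2)e+u_k(s)+v_k(s)}{k+1}.$$
It never takes the value $e$, because $\gamma_{(2k)}(P(s))>0=\gamma_{(2k)}(e)$. The points
$$x_i=\frac{k+1}{k+2}\int_0^1P(\sigma_i(\omega))\,d\omega+\frac{a_{k,i}}{k+2}
=e+\frac1{(k+2)(i+1)}\int_0^1(u_k+v_k)(\sigma_i(\omega))\,d\omega$$
belong to $D$ and converge to $e$.

Since $\sigma_i$ has finite range, the function $f\circ P\circ\sigma_i$ attains its maximum at some $\omega_i\in[0,1]$. Put $s_i=\sigma_i(\omega_i)$. The first expression for $x_i$ is a finite convex combination, so quasiconvexity gives
$$f(x_i)\le\max\{c',f(P(s_i))\}.$$
Lower semicontinuity at $e$ gives $\liminf_i f(x_i)\ge f(e)>c'$. Therefore $\liminf_i f(P(s_i))\ge f(e)$.

By Lemma 2.2 (1°), a subsequence of $(s_i)$ converges to some $s\in\mathcal N$. Upper semicontinuity at $P(s)$ yields $f(P(s))\ge f(e)$. It remains to take $u=u_k(s)$, $b=b_k(s)$ and $t=k/(k+1)$. $\square$

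**Theorem 3.1** *Every Banach space that is not quasi-reflexive contains a bounded closed convex set $D=-D$ with a nonzero extreme point $e$ such that the following holds. If $f:D\to\mathbb R$ is upper semicontinuous on $D$ and lower semicontinuous at $e$ (in particular, if $f$ is continuous), then:*

1° *If $f$ is explicitly quasiconvex and $e$ is a local maximum point of $f$, then $e$ is a global minimum point of $f$.*

2° *If $f$ is quasiconvex, then $e$ is not a strict local maximum point of $f$.*

*Proof* Take $D$ from (3.1). Its point $e$ is extreme by Lemma 3.1. Suppose that $e$ is a local maximum point of $f$, and put $c=f(e)$. Since $D$ is bounded, for small $\delta\in\,]0,1[$ the function
$$f_\delta(x)=f\big(e+\delta(x-e)\big),\qquad x\in D,$$
satisfies $f_\delta\le c=f_\delta(e)$ on $D$. It inherits from $f$ the assumed semicontinuity and generalized convexity properties.

To prove 1°, suppose that $f(x)<c$ for some $x\in D$. By (2.1), $f_\delta(x)<c$. Applying (2.1) to $f_\delta$ and the points $x$, $-x$, we get $f_\delta(0_X)<c$. Lemma 3.2 now provides $p=(1-t)u+tb$ with $f_\delta(u)<c\le f_\delta(p)$. Since $f_\delta(b)\le c$, this contradicts (2.1).

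To prove 2°, suppose that the local maximum is strict. For small $\delta$ we then have $f_\delta<c$ on $D\setminus\{e\}$, and in particular $f_\delta(0_X)<c$. Lemma 3.2 provides $p\ne e$ with $f_\delta(p)\ge c$, a contradiction. $\square$

**Remark 3.1** The smallest face containing $e$ is the closed set $\{e\}$. So $e$ is a max–min point that lies outside $\operatorname{fri}D$, and even in a proper closed face.

**Remark 3.2** None of the three assumptions on $f$ in assertion 1° can be dropped. Each of the following functions is nonconstant on $D$ and attains its maximum at $e$.

- The function equal to $1$ at $e$ and to $0$ elsewhere is convex and upper semicontinuous.
- The Minkowski functional of $D$, restricted to $D$, is convex, lower semicontinuous, and continuous at $e$.
- The function $x\mapsto\min\{\|x\|,\|e\|\}$ is continuous and quasiconvex.

## 4 Applications

We first show that Theorem 3.1 covers exactly those Banach spaces in which such an example exists.

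**Theorem 4.1** *For a real Banach space $X$, the following are equivalent:*

1° *$X$ is quasi-reflexive.*

2° *For every closed convex set $D\subseteq X$, every extreme point $x^0$ of $D$ and every $x^1\in D\setminus\{x^0\}$, there is a continuous convex function $f:D\to[-1,0]$ with $f(x^0)=0$ and $f(x^1)=-1$.*

3° *If $D\subseteq X$ is a bounded closed convex set with more than one point, then no extreme point of $D$ is a max–min point of $D$.*

*Proof* The implication 2° ⇒ 3° holds because convex functions are explicitly quasiconvex, and 3° ⇒ 1° follows from Theorem 3.1.

To prove 1° ⇒ 2°, let $K$ be the weak\* closure of $D$ in $X^{**}$. Since $D$ is weakly closed, $K\cap X=D$. Consider the convex cone $C=\mathbb R_+\cdot(K-x^0)$ and the linear subspace $L=C\cap(-C)$.

If $v\in L\cap X$, then $x^0\pm\varepsilon v\in K\cap X=D$ for some $\varepsilon>0$, so $v=0_X$ by extremality. Hence $L$ maps injectively into $X^{**}/X$ and is finite-dimensional. It follows that the convex set
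$$G=K\cap(x^0+L)$$
is weak\*-closed and that $G\cap X=\{x^0\}$. In particular, $x^1\notin G$.

The set $G$ is a face of $K$. Indeed, let $(1-t)x'+tx''=x^0+v$, where $x',x''\in K$, $t\in\,]0,1[$ and $v\in L$. Then
$$-(1-t)(x'-x^0)=t(x''-x^0)-v\in C,$$
so $x'-x^0\in L$, and likewise $x''-x^0\in L$. Now take $\varphi$ from Lemma 2.3, and let $f$ be the restriction of $-\varphi$ to $D$. $\square$

Extreme points that are not support points are a familiar phenomenon, even in Hilbert space. Combined with Theorem 4.1, they show that the intrinsic core in [1, Theorem 3.1] cannot be replaced by the quasi-relative interior, even for continuous convex functions on compact sets.

**Example 4.1** Let $(e_k)_{k\ge0}$ be the standard basis of $\ell_2$, and let $D$ be the closed convex hull of the points
$$\pm\frac{e_k}k,\qquad \pm\Big(\Big(1+\frac1k\Big)e_0+\frac{2e_k}{k^2}\Big)\qquad(k\in\mathbb N).$$
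Then $D$ is compact and contains $e_0$. For every choice of $\theta_k\in\{1/2,1\}$, the functional $x\mapsto x_0-\sum_{k=1}^N\theta_kkx_k$ equals $1$ at $e_0$ and has modulus at most $1+1/N$ on $D$. If $e_0\pm x\in D$, its modulus at $x$ is therefore at most $1/N$. Changing one $\theta_k$ and letting $N\to\infty$ gives $x_k=0$ for each $k\ge1$, and then $x_0=0$. So $e_0$ is extreme, and by Theorem 4.1 it is not a max–min point.

On the other hand, suppose that $x^*\le x^*(e_0)$ on $D$. Then $x^*(e_0)+2x^*(e_k)/k\le0$ for all $k$, so $x^*(e_0)\le0$. By symmetry, $x^*$ vanishes on $D$. Hence $e_0\in\operatorname{qri}D$.

A strict local maximum point of a quasiconvex function is always an extreme point of the domain. Our second characterization concerns the converse.

**Corollary 4.1** *For a separable real Banach space $X$, the following are equivalent:*

1° *$X$ is quasi-reflexive.*

2° *Every extreme point of a closed convex set $D\subseteq X$ is the unique global maximum point of some continuous convex function on $D$.*

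3° *For every equivalent norm on $X$, each extreme point of its closed unit ball $B$ is a strict local maximum point of some continuous quasiconvex function on $B$.*

*Proof* Assume 1°, and let $x^0$ be an extreme point of $D\ne\{x^0\}$. The space $D\setminus\{x^0\}$ is Lindelöf. By Theorem 4.1, there are continuous convex functions $f_n:D\to[-1,0]$, vanishing at $x^0$, such that the sets $\{f_n<0\}$ cover $D\setminus\{x^0\}$. The function $\sum_n2^{-n}f_n$ proves 2°. The implication 2° ⇒ 3° is immediate.

Suppose now that 1° fails. Choose $w\in X$ and $w^*\in X^*$ with $w^*(w)=1$. The hyperplane $H=\operatorname{Ker}w^*$ is not quasi-reflexive, so it contains a set $D$ and a point $e$ as in Theorem 3.1. Denoting the closed unit ball of $H$ by $B_H$, put
$$B=\overline{\operatorname{conv}}\,\big((w+D)\cup(-w+D)\cup B_H\big).$$
This set is bounded and symmetric, and it contains $\pm w$ and $B_H$. Hence it is the unit ball of an equivalent norm.

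We have $w^*\le1$ on $B$. If $w^*$ tends to $1$ along a sequence of convex combinations of points from the three bounded sets above, then the weight of $w+D$ tends to $1$. Therefore $B\cap\{w^*=1\}=w+D$. So $w+D$ is a face of $B$, and $w+e$ is an extreme point of $B$.

If a continuous quasiconvex function $f$ on $B$ had a strict local maximum at $w+e$, then the function $f(w+\cdot)$ on $D$ would contradict Theorem 3.1 (2°). Thus 3° fails. $\square$

**Remark 4.1** The renorming above does not use separability, but the implication 1° ⇒ 2° does. Let $D$ be the closed convex hull of an uncountable orthonormal basis $(e_\alpha)$ of a Hilbert space. The origin belongs to $D$, and it is extreme because all points of $D$ have nonnegative coordinates. Suppose that it is the unique maximum point of a continuous convex function $f$. Then for some $m\in\mathbb N$ we have $f(e_\alpha)\le f(0)-1/m$ for infinitely many $\alpha$. Averages of $n$ such vectors tend to the origin as $n\to\infty$, which contradicts continuity.

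## References

1. Bagdasar, O., Popovici, N.: Local maximum points of explicitly quasiconvex functions. Optim. Lett. **9**, 769–777 (2015)
2. Bagdasar, O., Popovici, N.: Unifying local–global type properties in vector optimization. J. Global Optim. **72**, 155–179 (2018)
3. Borwein, J.M., Lewis, A.S.: Partially finite convex programming, part I: Quasi relative interiors and duality theory. Math. Program. **57**, 15–48 (1992)
4. Civin, P., Yood, B.: Quasi-reflexive spaces. Proc. Amer. Math. Soc. **8**, 906–911 (1957)
5. Davies, R.O.: A non-Prokhorov space. Bull. London Math. Soc. **3**, 341–342 (1971)
6. Davis, W.J., Johnson, W.B.: Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces. Israel J. Math. **14**, 353–367 (1973)
7. Díaz Millán, R., Roshchina, V.: Face relative interior of convex sets in topological vector spaces. arXiv:2309.06699
8. Godun, B.V.: Preserved extreme points. Funct. Anal. Appl. **19**, 144–146 (1985)
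9. Lukeš, J., Malý, J., Netuka, I., Spurný, J.: Integral Representation Theory. Applications to Convexity, Banach Spaces and Potential Theory. De Gruyter, Berlin (2010)
10. Ostrovskii, M.I.: Weak\* sequential closures in Banach space theory and their applications. In: Banakh, T., Plichko, A. (eds.) General Topology in Banach Spaces, pp. 21–34. Nova Science, New York (2001). arXiv:math/0203139
11. Preiss, D.: Metric spaces in which Prohorov's theorem is not valid. Z. Wahrscheinlichkeitstheorie verw. Gebiete **27**, 109–116 (1973)
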